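# A dichotomy for min-up/min-down polytopes of coupled units

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take $m$ on/off units whose joint status must belong, in each of $T$ periods, to a fixed set $X\subseteq\{0,1\}^m$, and give all units a common minimum up and down time $L$. We determine for which sets $X$ the convex hull of the feasible schedules has a small description in the on/off and start-up variables. If $X$ is a Cartesian product of sets that we call tree-like, the hull is described by $O(LT)$ constraints, obtained by applying the two-period constraints to sums over time windows. For every other $X$, some choice of $L$ gives $2^{\Omega(T)}$ facets. This lower bound extends to every linear relaxation in these variables that is exact for start-up costs equal to one and arbitrary running costs. Tree-like sets include the state sets of Rottner's minimum-time and no-spike polytopes, and all hierarchies of operating modes. If each unit may have its own up and down times, a subexponential description for all choices of times exists only when $X$ is a product of sets with at most two states.

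---

Let $m$ on/off units be operated over periods $1,\dots,T$. The units are coupled: in every period, their status vector must belong to a given nonempty set $X\subseteq\{0,1\}^m$ of *states*. A unit that is switched on or off must keep its new status for $L$ periods, or until the horizon ends. We study the convex hull of these schedules in the usual on/off variables $x$ and start-up variables $u$.

Many multi-state systems have this form. Exclusive operating modes give the constraint $\sum_i x^i=1$. Ordered production levels give $x^1\ge\dots\ge x^m$. In a combined-cycle plant, a steam turbine fed by two gas turbines gives $x^3\le x^1+x^2$. For a single unit the hull has a short description, which is the basis of strong Unit Commitment formulations. We ask which couplings preserve this property.

**Related work** Lee, Leung and Margot [9] described the single-unit hull in the variables $x$, with exponentially many inequalities. Rajan and Takriti [10] showed that $O(T)$ inequalities suffice once the variables $u$ are added. Later single-unit results are surveyed in [4].

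The closest work is that of Rottner [11], who gives short descriptions for two couplings. Her minimum-time polytope concerns exclusive modes, with mode-dependent times. Her no-spike polytope concerns ordered levels, with a common time. She asks what happens with further couplings and with non-symmetric times. Valid inequalities and tight formulations have also been obtained for demand constraints [1], ramping between discrete levels [3] and combined-cycle plants [2]. We know of no earlier classification of couplings.

Our lower bounds use two classical devices. One is Jeroslow's parity argument [7], in the form of the hiding sets of Kaibel and Weltge [8]. Their construction for tours also exchanges two parallel tracks, as we do in Proposition 3. The other is a concentration inequality combined with a union bound over facets, as in Figiel, Lindenstrauss and Milman [5].

We settle the question for every fixed $X$ and a common time $L$ (Theorem 2). One family of $O(LT)$ *window constraints* is valid for all $X$. If $X$ is a product of tree-like sets, this family describes the hull for all $L$ and $T$. Otherwise, one of the choices $L=2$ and $L=T-1$ forces every description to have size $2^{\Omega(T)}$. Thus, whenever the window constraints are insufficient, no subexponential family in these variables works for all $L$. For example, disjoint chains are the only precedence constraints with a short description, and disjoint cliques are the only pairwise exclusion constraints with one.

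All asymptotic constants may depend on $X$. The lower bounds concern the variables $(x,u)$. They do not exclude extended formulations, and the usual dynamic program on states and timers gives one of size $O(TL^m)$.

Section 1 introduces tree-like sets and proves the complete description. Section 2 proves the lower bounds and the dichotomy. Section 3 gives the corresponding classification when each unit may have its own up and down times.

## 1 The min-up/min-down polytope of a set of states

In Sections 1 and 2, $1\le L<T$. A *schedule* is a sequence $(x_1,\dots,x_T)\in X^T$. Unit $i$ *switches* at time $t\ge 2$ if $x^i_t\ne x^i_{t-1}$. The schedule is *feasible* if any two switches of the same unit are at least $L$ periods apart. With $u_t=(x_t-x_{t-1})^+$ for $t\ge2$, let

$$\mathcal P=\mathcal P(X,L,T)=\operatorname{conv}\{(x,u)\mid x\text{ is a feasible schedule}\}.$$

For any point $(x,u)$, put $w_t=u_t+x_{t-1}-x_t$ and $d_t=(u_t,w_t)\in\mathbb R^{2m}$. On schedules, $w_t$ records the shut-downs. We often specify a point by $x_1,d_2,\dots,d_T$, which is an equivalent system of coordinates.

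For states $a,b$, let $D(a,b)$ be the set of units on which they differ, and let

$$d(a,b)=\big((b-a)^+,(a-b)^+\big).$$

For fixed $a$, the map $b\mapsto d(a,b)$ is the restriction of an affine map. A *move* is an ordered pair of distinct states. We write $\mathcal C$ for the cone generated by the vectors $d(a,b)$, and $[\,\cdot\,]$ for the indicator of a statement.

A *route* is a sequence of states $y_0,\dots,y_r$, with $r\ge0$ and consecutive states distinct, along which no unit switches twice. A route never repeats a state. Its reversal and its subsequences are routes, and

$$\sum_{j=1}^r d(y_{j-1},y_j)=d(y_0,y_r).\tag{1}$$

A state $y$ lies *between* $a$ and $b$ if $(a,y,b)$ is a route. A move $(a,b)$ is *direct* if no state lies between $a$ and $b$.

### 1.1 Window constraints

**Definition 1.** *Let $\mathcal M(X)=\operatorname{conv}\{(a,d(a,b))\mid a,b\in X\}$ be the two-period polytope. The window constraints are*

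$$\big(x_s,\ d_{s+1}+\dots+d_t\big)\in\mathcal M(X)\qquad\text{for } 1\le s<t\le\min(s+L,T).\tag{2}$$

For fixed $X$, they amount to $O(LT)$ linear constraints.

**Proposition 1.** *The window constraints are valid for $\mathcal P$.*

*Proof.* In a feasible schedule, no unit switches twice at times $s+1,\dots,t$. Hence the sum in (2) equals $d(x_s,x_t)$. □

We say that $X$ is a *product* of sets $X_j$ if $X=X_1\times\dots\times X_k$ after reordering the units. In that case $\mathcal P$ and $\mathcal M(X)$ are the products of the corresponding polytopes of the factors.

### 1.2 Tree-like sets and branch inequalities

**Definition 2.** *Two states $a,b\ne y$ conflict at $y$ if $D(y,a)\cap D(y,b)\neq\emptyset$, that is, if $y$ does not lie between them. The branches at $y$ are the connected components of the conflict relation on $X\setminus\{y\}$.*

**Definition 3.** *The set $X$ is tree-like if, for every state $y$ and every branch $B$ at $y$, there is a linear form $\varphi_B$ on $\mathbb R^{2m}$ such that*

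$$\varphi_B(d(a,b))=[a\notin B,\ b\in B]\qquad\forall a,b\in X.\tag{3}$$

In words, entering a branch must be a linear function of the start-ups and shut-downs. This can be tested by solving one linear system per branch.

The next lemma holds for every $X$.

**Lemma 1.** *(i) A direct move enters a branch $B$ at $y$ if and only if it goes from $y$ to a state of $B$. The symmetric statement holds for leaving $B$.*

*(ii) Let $y_0,\dots,y_r$ be states, with consecutive states distinct. If $y_{j-1}$ and $y_{j+1}$ lie in different branches at $y_j$ for all $0<j<r$, then the sequence is a route.*

*Proof.* Part (i) holds because $y$ lies between any two states in different branches at $y$.

For (ii), take a shortest counterexample. Some unit switches in its first and last steps and in no other step. Hence $y_0$ and $y_r$ conflict at $y_1$. Since $y_1,\dots,y_r$ is a route, we have $D(y_1,y_2)\subseteq D(y_1,y_r)$, so $y_2$ and $y_r$ also conflict at $y_1$. This puts $y_0$ and $y_2$ in the same branch at $y_1$, a contradiction. □

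**Lemma 2.** *A tree-like set is affinely independent.*

*Proof.* Fix $y$. For each branch $B$ at $y$, the function $[b\in B]=\varphi_B(d(y,b))$ is affine in $b$. So $[b=y]=1-\sum_B[b\in B]$ is the restriction of an affine function $\pi_y$. □

For a tree-like set, define

$$p^y_t=\pi_y(x_t),\qquad u^B_t=\varphi_B(u_t,w_t),\qquad w^B_t=\varphi_B(w_t,u_t).$$

On schedules, these indicate being at $y$, entering $B$ and leaving $B$.

**Definition 4** (Branch inequalities). *For every state $y$, every branch $B$ at $y$, and $1\le s<t\le\min(s+L,T)$:*

$$\sum_{r=s+1}^t u^B_r\ \le\ p^y_s+\sum_{r=s+1}^t\ \sum_{B'\ne B}w^{B'}_r,\tag{4}$$

*where $B'$ ranges over the other branches at $y$.*

**Proposition 2.** *If $X$ is tree-like, the window constraints imply (4) and*

$$x_t\in\operatorname{conv}X\quad(1\le t\le T),\qquad d_t\in\mathcal C\quad(2\le t\le T).\tag{5}$$

*Proof.* The windows of length one give (5). Inequality (4) is affine in $(x_s,d_{s+1}+\dots+d_t)$, so it suffices to check it at the points $(a,d(a,b))$. There it says that if $a\notin B$ and $b\in B$, then either $a=y$ or the move leaves another branch at $y$. This is true. □

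### 1.3 Complete polyhedral description for tree-like sets

**Theorem 1.** *If $X$ is tree-like, then $\mathcal P$ is described by (4) and (5). It is therefore also described by the window constraints.*

*Proof.* By Propositions 1 and 2, the constraints are valid. They define a rational polyhedron, so it suffices to show that each of its rational points $(x,u)$ lies in $\mathcal P$.

By (1) and induction on $|D(a,b)|$, the vectors of direct moves generate $\mathcal C$. Choose a positive integer $N$ such that every $Np^y_1$ is an integer and every $Nd_t$ is the sum of the vectors of a multiset $E_t$ of direct moves. The moves in $E_t$ are said to take place at time $t$. Place $Np^y_1$ tokens at each state $y$. There are $N$ tokens in all.

Fix $y$. By Lemma 1(i), at time $t$ there are $Nu^B_t$ departures from $y$ towards $B$, and $Nw^B_t$ arrivals at $y$ from $B$. Since $N(x_t-x_{t-1})=\sum_{(a,b)\in E_t}(b-a)$, we also have

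$$p^y_t=p^y_1+\sum_{r=2}^t\sum_B\big(w^B_r-u^B_r\big).\tag{6}$$

We want to give each departure from $y$ its own predecessor. For a departure towards $B$ at time $t$, the allowed predecessors are:

- the tokens at $y$;
- the arrivals from branches other than $B$, at times at most $t$;
- the arrivals from $B$, at times at most $t-L$.

We check Hall's condition. Let $S$ be a nonempty set of departures from $y$, and let a latest one go towards $B$ at time $t$. Let $s$ be the maximum of $1$, of $t-L$, and of the times of the departures in $S$ towards other branches. Then $s\le t\le s+L$, and

$$|S|\le N\Big(\sum_{r\le t}u^B_r+\sum_{r\le s}\sum_{B'\ne B}u^{B'}_r\Big).$$

The allowed predecessors of $S$ include all tokens at $y$, all arrivals from other branches up to time $t$, and all arrivals from $B$ up to time $s$. By (6), their number minus $|S|$ is at least

$$N\Big(p^y_s+\sum_{r=s+1}^t\Big(\sum_{B'\ne B}w^{B'}_r-u^B_r\Big)\Big).$$

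This is nonnegative by (4) if $s<t$, and by (5) if $s=t$. So the required assignment exists at every state.

The assignments split the moves into $N$ chains, each starting with a token, and possibly some cycles. Times do not decrease along them. Consider consecutive moves whose times all differ by less than $L$. They change branch at every intermediate state, so they form a route by Lemma 1(ii). In a cycle all times would be equal, and a route cannot be closed. Hence there are no cycles.

Each chain defines a schedule, whose state at time $t$ is the state reached after its moves of times at most $t$. By the route property, no unit is switched by two moves of the chain that are less than $L$ apart. The schedule is therefore feasible, and by (1) its vector $d_t$ is the sum of the vectors of its moves at time $t$. The average of these $N$ schedules is $(x,u)$. □

The description is fully explicit for a *hierarchy of modes*. Take a rooted tree on $\{0,\dots,m\}$ with root $0$, and let $\operatorname{ch}(k)$ be the set of children of $k$. A unit may be on only if its parent is on, and siblings exclude each other. Put $x^0_t=1$, $u^0_t=0$ and $p^k_t=x^k_t-\sum_{j\in\operatorname{ch}(k)}x^j_t$.

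**Corollary 1.** *A hierarchy of modes is tree-like. Its polytope $\mathcal P$ is described by $p,u,w\ge0$ and the following $O(mLT)$ inequalities, for $1\le s<t\le\min(s+L,T)$:*

$$\sum_{r=s+1}^t w^k_r\le p^k_s+\sum_{r=s+1}^t\ \sum_{j\in\operatorname{ch}(k)}w^j_r\qquad(k\ge1),$$

$$\sum_{r=s+1}^t u^i_r\le p^k_s+\sum_{r=s+1}^t\Big(u^k_r+\sum_{j\in\operatorname{ch}(k)\setminus\{i\}}w^j_r\Big)\qquad(k\ge0,\ i\in\operatorname{ch}(k)).$$

*Proof.* Identify each state with its deepest active node, and each unit with the edge to its parent. Then $D(a,b)$ is the tree path from $a$ to $b$. The branches at $k$ are the components of the tree with $k$ deleted. Entering the branch of a child $i$ is measured by $u^i$, and entering the branch of the parent is measured by $w^k$. The cone $\mathcal C$ is the nonnegative orthant. Now apply Theorem 1. □

For a path, these are the no-spike inequalities of [11, Lemmas 5–7], written for all windows. For a star, the face $p^0=0$ is the minimum-time polytope of [11] with equal times.

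## 2 Exponential lower bounds

We exclude the remaining sets in two stages. A parity construction reduces the problem to sets without parallelograms. For those sets, a sampling argument shows that a small description forces an exchange property, and the exchange property forces the set to be tree-like.

### 2.1 Exact relaxations

**Definition 5.** *A polyhedron $Q\supseteq\mathcal P$ in the space of $(x,u)$ is an exact relaxation if, for every $c\in\mathbb R^{mT}$, the function $c^\top x+\sum_{i,t}u^i_t$ has the same minimum on $Q$ as on $\mathcal P$. Let $\rho(X,L,T)$ be the least number of inequalities defining an exact relaxation, where an equation counts twice.*

Since $\mathcal P$ is itself an exact relaxation, it has at least $\rho-4mT$ facets. Moreover,

$$\rho(X_1\times X_2,L,T)\ge\rho(X_1,L,T).\tag{7}$$

Indeed, take an exact relaxation for the product and fix the variables of $X_2$ to a constant schedule. Objectives with zero running costs on $X_2$ show that the resulting slice is exact for $X_1$.

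Call a point *one-way* if $u^i_tw^i_t=0$ for all $i,t$.

**Lemma 3.** *An exact relaxation contains no one-way point outside $\mathcal P$.*

*Proof.* Let $q\notin\mathcal P$ be one-way. For each $i,t$, choose one of $u^i_t,w^i_t$ that vanishes at $q$, and let $\Delta$ be the sum of the chosen terms. Then $\Delta\ge0$ on $\mathcal P$. The face $F$ where $\Delta=0$ is nonempty, as it contains the constant schedules.

On $F\cup\{q\}$, the vector $u$ is one and the same linear function of $x$. So the $x$-part of $q$ lies outside the projection of $F$. Choose an affine function $h(x)$ that is nonnegative on $F$ and negative at $q$.

For small $\varepsilon>0$, the function $\Delta+\varepsilon h$ is nonnegative at all vertices of $\mathcal P$. It has the form $c^\top x+\sum u^i_t+\text{constant}$, so it is nonnegative on every exact relaxation. But it is negative at $q$. □

**Lemma 4** (Parity argument [7, 8]). *Let $q(\zeta)$, $\zeta\in\{0,1\}^k$, be one-way points that depend affinely on $\zeta$. Suppose that $q(\zeta)\in\mathcal P$ exactly when $|\zeta|=\sum_r\zeta_r$ is even. Then $\rho\ge2^{k-1}$.*

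*Proof.* By Lemma 3, an exact relaxation cuts off every odd point. Given two distinct odd vectors, exchange one entry in which they differ. This gives two even vectors with the same sum. Hence no valid inequality cuts off two odd points. □

### 2.2 Sets containing a parallelogram

A *parallelogram* in $X$ consists of states $a,\ a+f,\ a+g,\ a+f+g$ with $f,g\ne0$. Since these are 0/1 vectors, $f$ and $g$ have disjoint supports. Every two-dimensional face of $\operatorname{conv}X$ projects injectively onto two coordinates, so it is a triangle or a parallelogram.

Write $i\approx j$ if some edge $vv'$ of $\operatorname{conv}X$ has $i,j\in D(v,v')$. A parallelogram is *linked* if $f^i\ne0$ and $g^j\ne0$ for some units $i\approx j$.

**Proposition 3.** *If $X$ contains a linked parallelogram, then $\rho(X,L,T)\ge2^{T/(3L)}$ for all $L\ge2$ and $T\ge12L$.*

*Proof.* Take $a,f,g,i,j,v,v'$ as above, and put $a'=a+f+g$. Let $k=\lfloor(T-3)/(L+1)\rfloor-1$. For $0\le r\le k+1$, *round* $r$ consists of the times $t_r=2+r(L+1)$ and $t_r+1$.

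Define $q(\zeta)$ by $x_1=(v+v')/2$, by $d_t=0$ outside the rounds, and by the following table.

| Round | $2d_{t_r}$ | $2d_{t_r+1}$ |
|---|---|---|
| $r=0$ | $d(v,a)$ | $d(v',a')$ |
| $1\le r\le k$ | $\zeta_r\,d(a,a+f)$ | $\zeta_r\,d(a+f,a)$ |
| $r=k+1$ | $d(a,v)$ | $d(a',v')$ |

These points are one-way and affine in $\zeta$, and they satisfy $x_T=x_1$.

Suppose that $|\zeta|$ is even. Start two schedules at $v$ and $v'$, and move them to $a$ and $a'$ in round $0$. In each round with $\zeta_r=1$, one schedule is in $\{a,a+g\}$ and adds $f$ at time $t_r$. The other subtracts $f$ at time $t_r+1$. After an even number of such rounds, they are back at $a$ and $a'$, and they return to $v$ and $v'$ in the last round. Moves in different rounds are at least $L$ apart. So both schedules are feasible, and their average is $q(\zeta)$.

Conversely, suppose that $q(\zeta)$ is the mean of a random feasible schedule. Since $vv'$ is an edge, the schedule starts and ends in $\{v,v'\}$. Units $i$ and $j$ together therefore switch an even number of times.

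As $L\ge2$, each unit switches at most once per round. An expected number of switches equal to $0$ or $1$ thus determines the actual number. For $h\in\{i,j\}$, we have $v'^h=1-v^h$ and $a'^h=1-a^h$. Hence unit $h$ switches $|v^h-a^h|$ times in round $0$, and equally often in round $k+1$. In round $r\in\{1,\dots,k\}$, unit $i$ switches $\zeta_r$ times and unit $j$ does not switch. It follows that $|\zeta|$ is even.

Lemma 4 now applies, and $k-1\ge T/(L+1)-4\ge T/(3L)$. □

**Lemma 5.** *Suppose that the units are partitioned into groups, and that every edge of $\operatorname{conv}X$ switches units of only one group. Then $X$ is the product of its projections onto the groups.*

*Proof.* Choose a point in each projection. For each group $I$, let $c_I$ be an objective on the units of $I$ whose unique maximizer in $\{0,1\}^I$ is the chosen point. Let the state $a$ maximize $\sum_Ic_I$. An edge at $a$ changes at most one $c_I$, so no edge at $a$ improves any $c_I$. Thus $a$ maximizes each $c_I$ over $X$, and it projects to all the chosen points. □

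**Lemma 6.** *If $X$ contains no linked parallelogram, it is a product of sets without parallelograms.*

*Proof.* Constant units split off as one-state factors, so assume that there are none. The relation $\approx$ is then reflexive and symmetric. We show that it is transitive.

Suppose that $i\approx j\approx k$ and $i\not\approx k$. Take an edge $ab$ that switches $i$ and $j$. It does not switch $k$. The two-dimensional faces containing an edge affinely span the polytope, so $x^k$ is nonconstant on one such face.

If this face is a triangle, its third vertex differs from $a$ or from $b$ in both $i$ and $k$. This contradicts $i\not\approx k$. If the face is a parallelogram, one side switches $j$ and the adjacent side switches $k$. It is then linked, again a contradiction.

By Lemma 5, $X$ is the product of its projections onto the classes of $\approx$. A parallelogram in one factor would give a linked parallelogram in $X$. □

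### 2.3 Sets without parallelograms

In this subsection, $X$ contains no parallelogram. Distinct moves then have distinct vectors $d(a,b)$. Being 0/1 vectors, no two of them are proportional.

A move is *primitive* if its vector spans an extreme ray of $\mathcal C$. Let $A$ be the set of primitive moves. We use the following immediate facts.

- If a nonnegative combination of move vectors is a multiple of $d(e)$, with $e\in A$, then it uses only the move $e$. In particular, primitive moves are direct.
- The reverse of a primitive move is primitive.
- Every vector of $\mathcal C$ equals $d(\gamma)=\sum_{e\in A}\gamma_e\,d(e)$ for some $\gamma\in\mathbb R^A_+$. We call such a $\gamma$ a *flow*.

A route is *primitive* if all its moves are. A *bundle* is a finite family of primitive routes with positive weights. Its flow gives each move the total weight of the routes that use it.

**Definition 6.** *The set $X$ has the exchange property if the following holds. Whenever a flow $\gamma$ and weights $\lambda_{ab}\ge0$, for $a,b\in X$, satisfy $d(\gamma)=\sum\lambda_{ab}\,d(a,b)$, there is a bundle with flow $\gamma$, with total weight $\sum\lambda_{ab}$, and with weighted sum of first states $\sum\lambda_{ab}\,a$.*

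#### 2.3.1 Small relaxations force the exchange property

**Proposition 4.** *If $X$ has no parallelogram and lacks the exchange property, then there are $c>0$ and $L_0$ such that $\rho(X,L,T)\ge2^{cL}$ for all $T>L\ge L_0$.*

*Proof.* Let $K$ be the convex hull of the pairs (first state, incidence vector of moves) of all primitive routes. Normalize a counterexample to total weight one. This gives a flow $\gamma^*$ and a vector $x^*$ with

$$(x^*,d(\gamma^*))\in\mathcal M(X),\qquad(x^*,\gamma^*)\notin K.$$

Routes without moves show that $\gamma^*\ne0$.

Let $x^\circ$ be the average of all states. Put $\bar x=(1-\varepsilon)x^*+\varepsilon x^\circ$ and $\gamma=(1-\varepsilon)^2\gamma^*$. Fix $\varepsilon\in(0,1)$ so small that $(\bar x,\gamma)\notin K$. With $\eta=\varepsilon/|X|$, the polytope $\mathcal M(X)$ contains

$$(\bar x,0),\qquad\Big(\bar x,\frac{d(\gamma)}{1-\varepsilon}\Big),\qquad(\bar x,\eta\,d(e))\quad(e\in A).\tag{8}$$

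The last points belong to it because $\bar x$ is a convex combination in which every state has weight at least $\eta$.

Let $G=\sum_e\gamma_e$, and draw independent moves $e_2,\dots,e_{L+1}$ with law $\gamma/G$. Define a random one-way point $q$ by

$$x_1=\bar x,\qquad d_t=\frac GL\,d(e_t)\quad(2\le t\le L+1),\qquad d_t=0\quad(t>L+1).$$

*The point $q$ is usually outside $\mathcal P$.* Suppose that $q$ is the mean of a random feasible schedule. At each time $t\le L+1$, this schedule either stays put or makes the primitive move $e_t$, the latter with probability $G/L$. These times differ by less than $L$, so the schedule follows a primitive route. Hence $(\bar x,\hat\gamma)\in K$, where $\hat\gamma_e=\frac GL\,|\{t\mid e_t=e\}|$.

By the law of large numbers, $\hat\gamma\to\gamma$ in probability as $L\to\infty$. Since $K$ is closed, $\Pr(q\notin\mathcal P)\ge1/2$ for all large $L$.

*A given valid inequality rarely cuts off $q$.* Write the inequality as $\alpha(x_1)+\sum_t\beta_t(d_t)\ge0$, with $\alpha$ affine and the $\beta_t$ linear. Put $\alpha_0=\alpha(\bar x)$. A schedule with at most one move is feasible. Therefore $\alpha_0+\beta_t(\delta)\ge0$ for every $t$ and every $(\bar x,\delta)\in\mathcal M(X)$.

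At $q$, the left side of the inequality is the average of the $L$ independent variables

$$Y_t=\alpha_0+G\,\beta_t(d(e_t)),\qquad 2\le t\le L+1.$$

With $C=G/\eta$, the three kinds of points in (8) give

$$\alpha_0\ge0,\qquad \mathbb E\,Y_t\ge\varepsilon\alpha_0,\qquad Y_t\ge-C\alpha_0.$$

If $\alpha_0=0$, the inequality is never violated. Otherwise, scale it so that $\alpha_0=1$.

Let $\theta$ be the least positive entry of $\gamma/G$. Put $C'=(C+\varepsilon)/\theta$ and $Z_t=\min(Y_t,C')$. Either $Z_t=Y_t$ almost surely, or $Z_t=C'$ with probability at least $\theta$. In the second case, $\mathbb E Z_t\ge\theta C'-C=\varepsilon$. So in both cases $Z_t\in[-C,C']$ and $\mathbb EZ_t\ge\varepsilon$. Hoeffding's inequality [6] gives

$$\Pr\Big(\sum_tY_t<0\Big)\le\Pr\Big(\sum_tZ_t<0\Big)\le\exp(-\kappa L),\qquad\kappa=\frac{2\varepsilon^2}{(C+C')^2}.$$

The constant $\kappa$ does not depend on $L$, on $T$ or on the inequality. By Lemma 3, an exact relaxation must cut off $q$ whenever $q\notin\mathcal P$. A union bound gives $\rho\ge\frac12\exp(\kappa L)$ for all large $L$. □

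#### 2.3.2 The exchange property forces a tree-like set

**Proposition 5.** *If $X$ has no parallelogram and has the exchange property, then $X$ is tree-like.*

*Proof.* We proceed in six steps.

*Step 1: any two states are joined by a primitive route.* Choose a flow $\gamma$ with $d(\gamma)=d(a,b)$. The exchange property gives a bundle of weight one with mean first state $a$. Its mean displacement is determined by $d(\gamma)$ and equals $b-a$. As $a$ and $b$ are vertices of the cube, all its routes go from $a$ to $b$.

*Step 2: $X$ is affinely independent.* Otherwise, there are probability vectors $\lambda^+,\lambda^-$ on $X$ with disjoint supports and the same mean. Choose $y$ with $\lambda^+_y>0$. For each $b$, send weight $\lambda^-_b$ along a primitive route from $y$ to $b$. The resulting flow $\gamma$ has outflow one at $y$. Since $d(y,\cdot)$ is affine,

$$d(\gamma)=\sum_b\lambda^-_b\,d(y,b)=\sum_{b\ne y}\lambda^+_b\,d(y,b).$$

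So $\gamma$ is also the flow of a bundle of total weight $1-\lambda^+_y<1$. This is impossible, because a route leaves $y$ at most once.

By Step 2, the total weight and the weighted sum of first states determine the weight that starts at each state. Together with (1), this gives the following form of the exchange property.

> (E) If a bundle has flow $\gamma$, and a flow $\gamma'$ satisfies $d(\gamma')=d(\gamma)$, then $\gamma'$ is the flow of a bundle with the same starting weight at every state.

Along a closed walk, each unit is started as often as it is shut down. Reversing a closed walk contained in a flow therefore leaves $d(\gamma)$ unchanged. We use this in the next two steps.

*Step 3: a walk of primitive moves is a route if every three consecutive states form a route.* Let $y_0,\dots,y_r$ be a shortest counterexample, so $r\ge3$. Some unit $i$ switches in the first and last steps and in no other step. Take a primitive route $R$ from $y_r$ to $y_0$. Unit $i$ is constant on $R$, so $R$ avoids $y_1,\dots,y_{r-1}$.

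Consider the bundle formed by $(y_0,\dots,y_{r-1})$, $(y_1,\dots,y_r)$ and $R$, each with weight one. Its starting weight is one at $y_1$ and zero at $y_2,\dots,y_{r-1}$. Its flow is the sum of the path $y_1,\dots,y_{r-1}$ and the closed walk made of $y_0,\dots,y_r$ and $R$. Reverse this closed walk and apply (E). In the new flow, the moves that touch $y_1,\dots,y_{r-1}$ are

$$(y_j,y_{j-1})\quad(1\le j\le r),\qquad(y_j,y_{j+1})\quad(1\le j\le r-2),$$

each with value one.

The only move entering $y_1$ comes from $y_2$. Hence the routes that use $(y_1,y_2)$ start at $y_1$, and they exhaust the starting weight there. A route that uses $(y_1,y_0)$ therefore starts at none of $y_1,\dots,y_{r-1}$. Tracing it backwards, and recalling that it repeats no state, we find that it contains $y_r,y_{r-1},\dots,y_0$. It thus switches unit $i$ twice, a contradiction.

From now on, fix a state $y$. Conflicts and branches are taken at $y$. A *neighbour* is a state joined to $y$ by a primitive move.

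*Step 4: conflict is transitive on the neighbours.* Suppose that $a,b,z$ are neighbours, that $b$ conflicts with both $a$ and $z$, and that $y$ lies between $a$ and $z$. These three states are distinct. Take a primitive route $R$ from $b$ to $a$. It avoids $y$, since $a$ and $b$ conflict.

The bundle formed by $(a,y,z)$, $(y,b)$ and $R$, each with weight one, has starting weight one at $y$. Reverse the closed walk made of $a,y,b$ and $R$. In the new flow, the moves at $y$ are $(b,y)$, $(y,a)$ and $(y,z)$, each with value one. No route can follow $(b,y)$ by either of the other two. So weight at least two starts at $y$, contrary to (E).

*Step 5: two neighbours in the same branch conflict.* For each $v\ne y$, choose a primitive route $R_v$ from $y$ to $v$, using a single move if $v$ is a neighbour. Let $n(v)$ be its second state.

If $n(v)$ and $n(v')$ do not conflict, then the reversal of $R_v$ followed by $R_{v'}$ is a route, by Step 3. In that case $v$ and $v'$ do not conflict. Thus the map $n$ sends conflicting states to conflicting neighbours. Apply this along a chain of conflicts inside the branch, and use Step 4.

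*Step 6: the forms $\varphi_B$ exist.* By Lemma 1(i), every primitive move has both ends in $B\cup\{y\}$ for exactly one branch $B$. Such a move switches only units of $U_B=\bigcup_{b\in B}D(y,b)$. The sets $U_B$ are pairwise disjoint, by the definition of branches. Let $\gamma_B$ be the restriction of a flow $\gamma$ to the moves inside $B\cup\{y\}$. Then $d(\gamma)=d(\gamma')$ implies $d(\gamma_B)=d(\gamma'_B)$.

Let $o_B(\gamma)$ be the flow from $y$ into $B$, and suppose that $d(\gamma)=d(\gamma')$. View $\gamma_B$ as a bundle of single moves. Its starting weight at $y$ is $o_B(\gamma)$. By (E), $\gamma'_B$ is the flow of a bundle with the same starting weight at $y$. By Step 5, no route of that bundle has $y$ as an intermediate state. Hence $o_B(\gamma')\le o_B(\gamma)$, and equality follows by symmetry.

Every vector of $\mathbb R^A$ is a difference of two flows. So the linear form $o_B$ vanishes on the kernel of $\gamma\mapsto d(\gamma)$, and $o_B(\gamma)=\varphi_B(d(\gamma))$ for some linear form $\varphi_B$.

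Finally, take a primitive route from $a$ to $b$. By (1), $\varphi_B(d(a,b))$ counts its moves from $y$ into $B$. The route visits $y$ at most once, and it can enter or leave $B$ only through $y$. By Step 5 it cannot do both. The count is therefore $[a\notin B,\ b\in B]$, which is (3). □

### 2.4 The dichotomy

**Theorem 2.** *Fix a nonempty set $X\subseteq\{0,1\}^m$.*

*(a) If $X$ is a product of tree-like sets, the window constraints describe $\mathcal P(X,L,T)$ for all $1\le L<T$.*

*(b) Otherwise, at least one of the following holds:*

- *(b1) $\rho(X,L,T)\ge2^{T/(3L)}$ for all $L\ge2$ and $T\ge12L$;*
- *(b2) there are $c>0$ and $L_0$ such that $\rho(X,L,T)\ge2^{cL}$ for all $T>L\ge L_0$.*

*In case (b), for $L=2$ or for $L=T-1$, every exact relaxation has $2^{\Omega(T)}$ inequalities and $\mathcal P(X,L,T)$ has $2^{\Omega(T)}$ facets.*

*Proof.* Part (a) follows by applying Theorem 1 to each factor.

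For (b), if $X$ contains a linked parallelogram, Proposition 3 gives (b1). Otherwise, by Lemma 6, $X$ is a product of sets without parallelograms. One of these factors is not tree-like, so it lacks the exchange property by Proposition 5. Proposition 4 and (7) give (b2). □

**Corollary 2.**

1. *If $X$ is defined by the precedence constraints of a partial order, case (a) holds if and only if the order is a disjoint union of chains.*
2. *If $X$ is defined by $x^i+x^j\le1$ for the edges $ij$ of a graph, case (a) holds if and only if the graph is a disjoint union of cliques.*
3. *The demand constraint $\sum_ix^i\ge k$ falls under case (b) whenever $1\le k\le m-2$.*
4. *The combined-cycle constraint $x^3\le x^1+x^2$ satisfies (b1).*

*Proof.* By Lemma 2, a tree-like factor on $m'$ units has at most $m'+1$ states.

In 1 and 2, no unit is constant, so two units bound by a constraint lie in the same factor. Each factor is thus defined by an induced order or an induced graph. It has more than $m'+1$ states unless this is a chain or a clique. Conversely, chains and cliques are hierarchies of modes.

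In 3, suppose that $X$ is a product over two nonempty groups of units. Choose $m-k+1$ units meeting both groups. Each of the two parts can be off, so all these units could be off together, which is false. Hence $X$ does not factor, and it has more than $m+1$ states.

In 4, the edge between $101$ and $011$ links the parallelogram $000,100,010,110$. □

Affine independence alone does not place a set in case (a). The set $\{000,110,101,011\}$ is a simplex in which no state lies between two others. The round trips between $000$ and $110$ and between $101$ and $011$ have the same total vector $d$. Only the first enters the branch $X\setminus\{000\}$, so (3) fails.

## 3 Unit-dependent minimum times

Now give unit $i$ its own minimum up time $L^i$ and minimum down time $\ell^i$, both less than $T$. A shut-down must come at least $L^i$ periods after the preceding start-up, and a start-up at least $\ell^i$ periods after the preceding shut-down. Define $\mathcal P$ and $\rho$ as before. Lemmas 3 and 4 hold with the same proofs.

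**Lemma 7.** *If $\operatorname{conv}X$ has no triangular face, then $X$ is a product of sets with at most two states.*

*Proof.* Fix a nonconstant unit $i$, and cut $\operatorname{conv}X$ with the hyperplane $x^i=1/2$. The vertices of this section correspond to the edges that switch $i$. Adjacent vertices correspond to opposite sides of a parallelogram. The graph of the section is connected, so all edges that switch $i$ are translates of one another.

The sets $D(a,b)$ of the edges therefore partition the nonconstant units. By Lemma 5, $X$ is the product of its projections onto these sets and onto the constant units. Each projection lies on a line, so it has at most two states. □

**Theorem 3.** *Fix a nonempty set $X\subseteq\{0,1\}^m$.*

*(a) If $X$ is a product of sets with at most two states, then $\mathcal P$ is described by $O(T)$ constraints for every choice of times.*

*(b) Otherwise, there are times $L^i,\ell^i\in\{1,12\}$ for which $\rho\ge2^{\lfloor(T-15)/24\rfloor-1}$ for all $T\ge39$.*

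*Proof.* In a two-state factor, all nonconstant units are equal or complementary. They act as one unit, whose minimum time in each state is the largest of the relevant times. The hull for one unit with arbitrary up and down times is described by $O(T)$ constraints in $(x,u)$ [10]. This proves (a).

For (b), Lemma 7 gives a triangular face. Each unit that is nonconstant on this face distinguishes one vertex from the other two, and at least two vertices are distinguished in this way. Name the vertices $a,y,b$ so that some unit $i$ distinguishes $a$ and some unit $j$ distinguishes $b$.

Give unit $i$ minimum time $12$ in status $y^i$, and unit $j$ minimum time $12$ in status $y^j$. Set all other times to $1$. A schedule within the face is then feasible exactly when separate visits to $a$ are at least $13$ periods apart, and likewise for $b$.

Let $k=\lfloor(T-15)/24\rfloor$ and $H=12+24k$. Renumber the periods so that the horizon contains $-1,0,\dots,H+1$. With $J_0=\{8,16,24\}$ and $J_1=\{12,24\}$, define

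$$I_a=\{0,12\}\cup\bigcup_{r=1}^k\big(12+24(r-1)+J_{\zeta_r}\big),\qquad I_b=\{0,H\}\cup\{10,18,\dots,H-10\}.$$

The set $I_a$ has $3k+1-|\zeta|$ gaps, and $I_b$ has $3k+1$ gaps. Every gap has length between $8$ and $12$. The two sets share only $0$ and $H$, and distinct times in their union differ by at least $2$.

Define $q(\zeta)$ as follows. It starts at $y$. For each $t\in I_a$, add $\frac12d(y,a)$ to $d_t$ and $\frac12d(a,y)$ to $d_{t+1}$. Do the same for $I_b$ and $b$. This point is affine in $\zeta$. It is one-way, because at any given time its moves all leave $y$ or all enter $y$.

Suppose that $q(\zeta)$ is the mean of a random feasible schedule. The schedule stays in the face. It is at $a$ with probability $1/2$ at each time of $I_a$, and never at other times. The same holds for $b$ and $I_b$.

Visits to $a$ at consecutive times of $I_a$ exclude each other, so they are complementary events. So are visits to $b$ at consecutive times of $I_b$. The visits to $a$ and to $b$ at time $0$ are complementary, as are those at time $H$. These events form a cycle of length $6k+4-|\zeta|$ in which adjacent events are complementary. Hence $|\zeta|$ is even.

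Conversely, if $|\zeta|$ is even, colour this cycle alternately with two colours. Each colour defines a schedule that makes the visits of that colour and is otherwise at $y$. Its visits to $a$ are at least $16$ periods apart, and so are its visits to $b$. The two schedules are feasible, and their average is $q(\zeta)$. Lemma 4 completes the proof. □

In particular, the three-state no-spike polytope with $L^1=\ell^2=12$ and $\ell^1=L^2=1$ has $2^{\Omega(T)}$ facets. The short description of [11] therefore has no counterpart in $(x,u)$ for arbitrary level-dependent, non-symmetric times.

## 4 Conclusion and perspectives

For a fixed coupling and a common minimum time, either the window constraints describe the hull for all $L$ and $T$, or some choice of $L$ makes every exact relaxation in $(x,u)$ exponentially large. The first case occurs exactly for products of tree-like sets. If arbitrary unit-dependent times must be handled, only products of sets with at most two states remain.

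Three questions are not settled here. The first is the classification of couplings when all units share one up time and a different down time. The second is the effect of forbidden transitions, also raised in [11]. The third concerns auxiliary variables: for which sets $X$ is there an extended formulation of size $O(T)$, with a constant independent of $L$?
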